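\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fr}{\mathrm F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}

\title{The Exact Exponential Price of Model Misspecification\\ in Robust Online Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an unknown, fully actuated linear system of dimension $d$, driven by adversarial disturbances $f$ and misspecified by a causal nonlinearity of $\ell_2$-gain $h$. For $h\le 1/(12\sqrt d)$, Chen, Ghai, Hazan and Megretski gave an efficient controller whose states satisfy $\|x\|_2\le 2^{\tilde O(d)}\|f\|_2$.

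We show that the exponential factor need only be paid on the largest single disturbance. Under the same assumptions, an efficient deterministic controller achieves $\|x\|_2\le 5\|f\|_2+2^{\tilde O(d)}\|f\|_\infty$ at all times, without knowing either norm of $f$.

We then determine the best coefficient of $\|f\|_2$ at every fixed level of misspecification $0<h<1$. It is $e^{(\psi(h)+o(1))d}$ for an explicit function $\psi$, which is asymptotic to $h^2/(2e)$ for small $h$ and equals $\frac12\ln\frac1{1-h^2}$ for $h\ge1/\sqrt2$. An efficient controller attains this rate regardless of the parametric uncertainty. Once that uncertainty exceeds a constant depending on $h$, no controller has a smaller rate unless its coefficient of $\|f\|_\infty$ is doubly exponential in $d$.
\end{abstract}

\section{Introduction}

A controller for an unknown plant faces two kinds of ignorance. It does not know the coefficients of the linear model, and the linear model is itself only an approximation. The first kind is known to be expensive: a single unit disturbance can be amplified by a factor exponential in the dimension before any controller has seen enough to stop it \cite{CH}. The closed-loop $\ell_2$-gain of every adaptive controller is therefore exponential. Chen, Ghai, Hazan and Megretski \cite{CGHM} showed that for fully actuated plants a singly exponential gain can be attained efficiently, even with misspecification of order $1/\sqrt d$.

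An $\ell_2$-gain bound, however, applies the exponential factor to all of the disturbance energy. With disturbances of unit size it allows an average state cost of $2^{\tilde O(d)}$ forever. The controller of \cite{CGHM} does pay repeatedly. It explores afresh whenever the state outgrows its current budget, and each exploration multiplies the accumulated energy by an exponential factor.

One would hope to pay for learning only once. There are two obstacles. The size of the disturbances is unknown, so a past experiment may have been corrupted without the controller noticing. In addition, the misspecification can conceal part of the dynamics for an arbitrarily long time and then expose it. In this paper we show that the first obstacle can be overcome, and we compute the exact exponential cost of the second.

\subsection{Our contributions}

We work in the model of \cite{CGHM}:
\begin{equation}\label{eq:sys}
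x_{t+1}=Ax_t+Bu_t+w_t+f_t,\qquad w_t=\Delta_t(x_{1:t}),\qquad \|w_{1:t}\|_2\le h\|x_{1:t}\|_2 .
\end{equation}
The unknown matrices $A,B\in\R^{d\times d}$ have norm at most $M$, and $\sigma_{\min}(B)\ge L$. The main theorem of \cite{CGHM} gives $\|x_{1:T}\|_2\le (Md/L)^{O(d)}\|f_{0:T-1}\|_2$ when $h\le1/(12\sqrt d)$. We look for guarantees of the form
\begin{equation}\label{eq:gains}
\|x_{1:T}\|_2\le\gamma\,\|f_{0:T-1}\|_2+\Gamma\max_{t<T}\|f_t\|_2\qquad\text{for all }T .
\end{equation}
This implies an $\ell_2$-gain of at most $\gamma+\Gamma$. Under bounded disturbances the second term does not grow with $T$, so the long-run cost is governed by $\gamma$. Our question is the following.
\begin{center}
\emph{With $\Gamma$ singly exponential in the dimension, how small can $\gamma$ be at a given robustness $h$?}
\end{center}
We give three results.
\begin{itemize}
\item For every fixed $h<1$ and $\eps>0$, an efficient deterministic controller has $\gamma=O(e^{(1+\eps)\psi(h)d})$ and $\Gamma=(2Md/L)^{O(d)}$ (Theorem~\ref{thm:main}). The function $\psi$ is given in \eqref{eq:psi}, and $\gamma$ does not depend on $M$ or $L$. For example, $e^{\psi(1/2)}\approx1.11$.
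\item Under exactly the hypotheses of \cite{CGHM} we obtain $\gamma=5$, with $\Gamma$ of the same form as their gain. For smaller $h$, the constant can be brought arbitrarily close to the best possible value $1$ (Theorem~\ref{thm:small}).
\item The rate $\psi(h)$ is exact. It cannot be lowered by any controller with $\ln\ln\Gamma=o(d)$, even one that knows $B$ and $\max_t\|f_t\|_2$ and has unlimited computation (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Related work}

\paragraph{Finite gain under misspecification.}
The closest work is \cite{CGHM}. We take from it the model, and from it and \cite{CH} the idea of identifying a system with large inputs along the coordinate axes. That paper also reaches $h=1/15$ with a doubly exponential gain, as the switching method of Cusumano and Poolla \cite{CP} does for some constant $h$. It asks whether dimension-free robustness can be obtained efficiently, and Theorem~\ref{thm:main} gives a positive answer as a by-product. Miller and Shahab \cite{Miller,SM} derive linear-like closed-loop bounds and tolerance of sufficiently small unmodeled dynamics for projection-based adaptive controllers.

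\paragraph{Exact values in adaptive control.}
Bounds on the optimal gain of scalar adaptive control go back to \cite{MR,Vin}. Rantzer \cite{Rantzer} solves a minimax problem with randomized inputs in which $A$ is a known multiple of an unknown orthogonal matrix and $B=\pm I$. Ho \cite{Ho} finds the exact worst-case peak for a scalar plant with bounded disturbances. These problems have no misspecification. We know of no earlier determination of an exponential rate as a function of $h$.

\paragraph{Separating transient from long-run cost.}
Regret bounds \cite{CH} and competitive bounds with an additive term \cite{GASH} isolate the cost of learning for exactly linear plants with bounded disturbances. Related guarantees are the mistake bounds of \cite{HLDY} and the asymptotic $\ell_1$ bounds of Sokolov \cite{Sok}. In \eqref{eq:sys} a single $w_t$ can be as large as $h\|x_{1:t}\|_2$, so results for bounded disturbances do not apply.

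\paragraph{Estimation and online learning.}
Our controller is assembled from known parts. Occasional probing appears in \cite{LW}. Normalized and projected least squares are classical \cite{GS,IS}, and their log-determinant analysis is standard in online learning \cite{HAK}. We combine restarted learners by exponential weights \cite{FS}, following \cite{HS}. Our lower bound builds on the hidden chain of directions in \cite{CH}. What is new is the probing schedule, the loss and normalization that yield the sharp rate, and the tight-frame instance that matches it.

\subsection{Structure of the paper}
Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} contains the theorems and the controller. Section~\ref{sec:analysis} states the key lemmas and derives Theorem~\ref{thm:main}. The remaining proofs of the upper bounds are in App.~\ref{app:full}, and the lower bound is proved in App.~\ref{app:lower}.

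\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\Fr$ for the Frobenius norm, and $e_1,\dots,e_d$ for the standard basis. The vector $x_{s:t}$ stacks $x_s,\dots,x_t$. Put $X_t=\|x_{1:t}\|$ and $z_t=w_t+f_t$. For a given horizon $T$, put $\|f\|_2=\|f_{0:T-1}\|$ and $W=\|f\|_\infty=\max_{t<T}\|f_t\|$.

\begin{assumption}\label{as:w}
We have $x_0=u_0=w_0=0$, and $w_t$ is any function of $x_{1:t}$ such that $\|w_{1:t}\|\le hX_t$ for all $t$. The sequence $f$ is unrestricted.
\end{assumption}

\begin{assumption}\label{as:AB}
We have $\|A\|,\|B\|\le M$ and $\sigma_{\min}(B)\ge L$, where $0<L\le1\le M$.
\end{assumption}

A controller is a deterministic causal map from states to inputs. It may depend on the bounds $M,L,h$, but is told nothing about $f$ or $T$.

\begin{definition}
A controller has \emph{gains} $(\gamma,\Gamma)$ if \eqref{eq:gains} holds whenever Assumptions~\ref{as:w} and~\ref{as:AB} do.
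\end{definition}

\paragraph{The rate function.}
Let $h_1=e^{1/4}/2\approx0.642$ and $h_2=1/\sqrt2$. For $0\le h\le h_1$, let $G(h)$ be the unique $G\in[e^{1/4},e^{1/2}]$ with $h=G(1-2\ln G)$. Define
\begin{equation}\label{eq:psi}
\psi(h)=\begin{cases}
\dfrac{h^2\ln G(h)}{(G(h)-h)^2},&0\le h\le h_1,\\[2ex]
\ln(2h),&h_1\le h\le h_2,\\[1ex]
\dfrac12\ln\dfrac1{1-h^2},&h_2\le h<1.
\end{cases}
\end{equation}
The formulas agree at $h_1$ and $h_2$. The function $\kappa(h)=\psi(h)/h^2$, with $\kappa(0)=1/(2e)$, is continuous and positive on $[0,1)$.

\section{Main Algorithm and Results}\label{sec:main}

Alg.~\ref{alg:main} maintains a matrix $J$ that approximates $B^{-1}$ and a feedback gain $K$ that approximates $-B^{-1}A$. It works in \emph{rounds} of $d$ two-step \emph{probes}, one for each coordinate, and corrects $J$ and $K$ after every round. In a \emph{slow} round it waits before each probe until $X_t$ has grown by a factor $\Lambda$, which keeps the costs of successive probes from compounding. It prefers to probe at a \emph{calm} time, meaning a time $t$ with $\|x_t\|\le\mu X_t$. A round whose measurements reveal a poor pair $(J,K)$ is followed by a \emph{fast} round, which uses larger probes and does not wait.

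While it waits, the controller subtracts a prediction $p_t$ of the residual $(A+BK)x_t$. This prediction comes from Alg.~\ref{alg:pred}.

\begin{theorem}\label{thm:main}
For all $h_0<1$ and $\eps>0$ there is a constant $C=C(h_0,\eps)$ such that the following holds. For all $d,M,L$ and $0\le h\le h_0$, Alg.~\ref{alg:main} with the predictor of Alg.~\ref{alg:pred} and the parameters \eqref{eq:par} guarantees, for every $T$,
\[
\|x_{1:T}\|\le C\,e^{(1+\eps)\psi(h)d}\,\|f\|_2+\Big(\frac{2Md}{L}\Big)^{Cd}\|f\|_\infty .
\]
\end{theorem}

\begin{theorem}\label{thm:small}
Let $0<s\le1$ and $h\le s^2/(12\sqrt d)$. Alg.~\ref{alg:main} with $p_t=0$ and the parameters \eqref{eq:parsmall} guarantees, for every $T$,
\[
\|x_{1:T}\|\le(1+4s)\|f\|_2+\Big(\frac{2Md}{Ls}\Big)^{O(d)}\|f\|_\infty ,
\]
where the constant in the exponent is absolute.
\end{theorem}

\begin{theorem}\label{thm:lower}
For all $h_0<1$ and $\eps\in(0,1)$ there is $c_0>0$ such that the following holds. Let $0<h\le h_0$, $M\ge2/\sqrt{1-h^2}$ and $\Gamma\ge16$, and suppose that $\ln(d\ln\Gamma)\le c_0h^2d$. Then every controller with gains $(\gamma,\Gamma)$ has
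\[
\gamma\ge e^{(1-\eps)\psi(h)d}.
\]
This remains true if \eqref{eq:gains} is required only when $B=I$ and $\|f\|_\infty=1$.
\end{theorem}

In particular, fix $h\in(0,1)$, $L$ and $M\ge2/\sqrt{1-h^2}$, and take any sequence $\Gamma_d$ with $d^2\le\ln\Gamma_d\le e^{o(d)}$. If $\gamma_d^*$ is the infimum of the $\gamma$ for which gains $(\gamma,\Gamma_d)$ are achievable in dimension $d$, then
\[
\lim_{d\to\infty}\frac{\ln\gamma_d^*}{d}=\psi(h).
\]

\begin{algorithm}[t]
\caption{Paced identification and control}\label{alg:main}
\KwIn{$M,L$, parameters $\lambda,\alpha,\zeta,R,\mu,\Lambda$, and a predictor with $\|p_t\|\le R\|x_t\|$.}
Set $J=I$, $K=0$. Play $u_t=0$ as long as $X_t=0$. The first round is slow.\\
\For{each round}{
 Set $\lambda'=\lambda$ if the round is slow, and $\lambda'=\lambda/\mu$ if it is fast.\\
 \For{$i=1,\dots,d$}{
  \If{the round is slow}{
   Set $\bar X=X_t$.\\
   \While{$X_t<\Lambda\bar X$, or $t$ is not calm and $X_t<\Lambda^2\bar X$}{
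    \emph{Waiting step:} play $u_t=Kx_t-Jp_t$ and set $t\leftarrow t+1$.}}
  Set $\xi=\lambda'\max\{X_t,\|x_t\|/\mu\}$.\\
  \emph{Probe:} play $u_t=Kx_t+\xi Je_i$, then $u_{t+1}=Kx_{t+1}$.\\
  Record the columns $Ye_i=x_{t+1}/\xi$ and $Ze_i=x_{t+2}/\xi$. Set $t\leftarrow t+2$.}
 The round \emph{passes} if $\|Y-I\|\le\alpha$ and $\|Z\|\le\zeta$. The next round is slow if this one passes, and fast otherwise.\\
 If $Y$ is invertible, set $U=ZY^{-1}$ and $J\leftarrow JY^{-1}$, then $K\leftarrow K-JU$, and send $U$ to the predictor.\\
 \emph{Safeguards:} if $J$ has a singular value outside $[\frac1{2M},\frac2L]$, set $J=I$. If $\|K\|>\frac{M+R}L$, set $K=0$.}
\end{algorithm}

\paragraph{The predictor.}
Alg.~\ref{alg:pred} runs $N$ least squares learners $(E_j,V_j)$ with staggered restarts. It normalizes the data by
\[
P_0=0,\qquad P_{t+1}=\max\{\|x_{t+1}\|^2,\ P_t+\delta^2\|x_{t+1}\|^2\}.
\]
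This sequence is nondecreasing, and by induction
\begin{equation}\label{eq:P}
\|x_t\|^2\le P_t,\qquad \delta^2X_t^2\le P_t\le X_t^2 .
\end{equation}
Time is divided into \emph{blocks}. The first starts when $X_t$ first becomes positive. A new block starts as soon as $X_t$ is at least $e^{\delta r^2}$ times its value at the start of the current one. Errors are scored with the Huber function, $\varphi(a)=a^2$ on $[0,2]$ and $\varphi(a)=4a-4$ for $a>2$. Finally, $\Pi_V(E)$ denotes the minimizer of $\|(E'-E)V^{1/2}\|_\Fr$ over $\|E'\|_\Fr\le R$.

This projection equals $EV(V+\theta I)^{-1}$ for a scalar $\theta\ge0$. Hence each time step takes $O(N)$ standard operations on $d\times d$ matrices and $O(N)$ monotone scalar root searches. As in \cite{CGHM}, we work over the reals.

\begin{algorithm}[t]
\caption{Prediction of the residual dynamics}\label{alg:pred}
\KwIn{$\delta,r,R,N,\eta,b,c,\vartheta$.}
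Set $(E_j,V_j)=(0,I)$ for $j=1,\dots,N$.\\
On receiving $U$, set $E_j\leftarrow\Pi_{V_j}(E_j-U)$ for all $j$.\\
When a block starts (after processing any $U$ sent at that time), reset the next learner in cyclic order to $(0,I)$ and set $\pi=(1/N,\dots,1/N)$.\\
\For{each waiting step $t$}{
 Set $D_j=1+c\,x_t^\top V_j^{-1}x_t/P_t$ and output $p_t=\big(\sum_j\pi_j/D_j\big)^{-1}\sum_j(\pi_j/D_j)E_jx_t$.\\
 Observe $x_{t+1}$. Set $y_t=x_{t+1}+p_t$ and $\tilde y_j=y_t-E_jx_t$.\\
 Set $\ell_j=\vartheta\ln D_j+\varphi(\|\tilde y_j\|/\sqrt{P_t})/(bD_j)$. Multiply $\pi_j$ by $e^{-\eta\ell_j}$ and renormalize $\pi$.\\
 Set $V_j\leftarrow V_j+c\,x_tx_t^\top/P_t$, then $E_j\leftarrow\Pi_{V_j}(E_j+c\,\tilde y_jx_t^\top V_j^{-1}/P_t)$.}
\end{algorithm}

\paragraph{Parameters.}
Given positive numbers $r,\lambda,\alpha,\zeta,R$, put
\[
\beta=\frac r{\lambda(1-\alpha)},\qquad \nu=r\sqrt{\lambda^{-2}+(1+\alpha)^2}.
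\]
We call the five numbers \emph{admissible} if $r>h\sqrt d$, $\alpha\le1/4$, $\zeta\ge1/10$ and
\begin{equation}\label{eq:adm}
\beta+r/\lambda\le\alpha,\qquad \nu+\beta\zeta\le(1-\alpha)R,\qquad (1+\alpha)R+\nu\le\zeta .
\end{equation}
We always take
\[
Q=\max\Big\{100,\ d,\ \lambda,\ \frac{3M(M+R)}L,\ \frac1{r-h\sqrt d}\Big\},\qquad \mu=Q^{-3}.
\]

For Theorem~\ref{thm:main}, choose $0<\delta\le1/100$ with $h_0+4\delta<1$ such that for all $h\le h_0$,
\begin{equation}\label{eq:delta}
\frac{1+\delta}{1-\delta}\Big(\frac{(1+8\delta)^2\kappa(h+4\delta)}{1-\delta^2}+5\delta\Big)\le(1+\eps)\kappa(h)<\frac1\delta .
\end{equation}
This is possible because $\kappa$ is continuous and positive. Let $r_0$ be sufficiently large in terms of $\delta$ alone, and set
\begin{equation}\label{eq:par}
\begin{gathered}
r=h\sqrt d+r_0,\quad \lambda=r^3,\quad \alpha=\delta,\quad \zeta=3r,\quad R=(1+8\delta)r,\\
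N=\lceil\delta^{-2}\rceil,\quad \eta=\delta^3/(4r),\quad \Lambda=Q^{N((1+r_0)^2+10)},\quad k=h+4\delta .
\end{gathered}
\end{equation}
For large $r_0$ we have $\beta\le2r^{-2}$ and $\nu\le(1+2\delta)r$. So these parameters are admissible, and moreover
\begin{equation}\label{eq:beta}
\beta R\le\delta,\qquad \beta\zeta/(1-\alpha)\le\delta .
\end{equation}
The constants $b,c,\vartheta$ are read from the following table, in which $G=G(k)$. The last column lists $\omega:=1-\ln b-(1-\vartheta)\ln(1+c)$, which is used only in the analysis.
\[
\begin{array}{c|cccc}
 & b & c & \vartheta & \omega\\ \hline
k\le h_1 & kG & G/k-1 & 0 & k/G\\
h_1<k\le h_2 & 2k^2 & 1 & \frac{\ln(4k^2)-1/2}{\ln2-1/2} & (1+\vartheta)/2\\
h_2<k & 1 & 1 & 1 & 1
\end{array}
\]

\section{Analysis}\label{sec:analysis}

Fix a horizon $T$. By causality we may set $f_t=0$ for $t\ge T$. We may also assume $W>0$, since otherwise the state stays at zero. Write $F=A+BK$ and $H=BJ$ for the current pair $(J,K)$. Call the pair \emph{good} if
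\[
\|H-I\|\le\beta\qquad\text{and}\qquad\|F\|_\Fr\le R .
\]

\paragraph{Identification (see App.~\ref{app:id}).}
The controller never needs to know whether a given experiment was reliable. Probes scale with $X_t$, so they dominate every single $f_t$ once $X_t$ is well above $W$. A constant number of rounds later, all earlier mistakes have been corrected.

\begin{lemma}\label{lem:id}
Run Alg.~\ref{alg:main} with admissible parameters and $\Lambda\ge100$, and let $\Gamma_0=Q^{15}(\Lambda^2Q^{27})^{5d}$. There is a time $t_0$, either infinite or the start of a round, such that
\begin{enumerate}
\item[(a)] $X_t\le\Gamma_0W$ for all $t\le t_0$;
\item[(b)] from time $t_0$ on, $W\le\mu^2X_t$, every round is slow, and the pair is good.
\end{enumerate}
\end{lemma}

\paragraph{Removing the disturbance (see App.~\ref{app:tau}).}
The next two lemmas use the parameters \eqref{eq:par}. The first finds a time after which $f$ acts like a small additional misspecification. A probe is called calm if it starts at a calm time. Probes that are not calm have a cost that depends on $M$ and $L$, so we also need each of them to be preceded by substantial growth.

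\begin{lemma}\label{lem:tau}
Either $X_T\le\max\{\Gamma_0W,\|f\|_2/\delta\}$, or there is $\tau\in[t_0,T]$ such that
\begin{enumerate}
\item[(a)] $X_\tau\le\max\{\Gamma_0W,2\|f\|_2/\delta\}$;
\item[(b)] $\|f_{\tau:t}\|\le\delta X_t$ for all $t\ge\tau$;
\item[(c)] if a probe starts at $t\ge\tau$ and is not calm, then $X_t\ge\Lambda X_\tau$.
\end{enumerate}
\end{lemma}

\paragraph{Bounding the remaining growth (see App.~\ref{app:scalar} and~\ref{app:growth}).}
A good pair leaves a residual $F$ of Frobenius norm about $h\sqrt d$, which need not be stable. We follow the first learner restarted after $\tau$. Its initial error is at most $R$, and this limits the growth that the adversary can still force.

\begin{lemma}\label{lem:growth}
In the second case of Lemma~\ref{lem:tau}, $\ \ln(X_T/X_\tau)\le(1+\eps)\kappa(h)r^2/(1+\delta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $r^2\le(1+\delta)(h^2d+r_0^2/\delta)$. By Lemmas~\ref{lem:tau} and~\ref{lem:growth} and by \eqref{eq:delta}, in both cases
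\[
X_T\le e^{r_0^2/\delta^2}\,e^{(1+\eps)\psi(h)d}\,\big(2\|f\|_2/\delta+\Gamma_0W\big).
\]
Both $Q$ and $\Lambda$ are $(2Md/L)^{O(1)}$, with constants depending only on $h_0$ and $\eps$. So the coefficient of $W$ is $(2Md/L)^{O(d)}$.
\end{proof}

\paragraph{Small misspecification (see App.~\ref{app:small}).}
When $h\le1/(12\sqrt d)$ we can arrange $R\le1/4$. The closed loop is then a contraction without any predictor, and only the last probe has a significant cost. This gives Theorem~\ref{thm:small}.

\paragraph{Optimality of the rate (see App.~\ref{app:lower}).}
The adversary draws a random $A$ that stretches any fixed vector by less than $h$, except with exponentially small probability. It uses $w$ to cancel $A$ until $X_t$ exceeds $\Gamma$. It then steers the state along a hidden sequence of directions. For $h\le h_2$ these directions are orthonormal. For larger $h$ there are about $dh^2/(1-h^2)$ of them, and they nearly form a tight frame.

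\section{Conclusions}

For fully actuated systems, the price of parametric uncertainty can be confined to a term proportional to the peak disturbance. What remains in front of the disturbance energy is the price of misspecification. It is a constant for $h=O(1/\sqrt d)$, and it has exponential rate exactly $\psi(h)$ for fixed $h$.

Several questions remain. Our $\Gamma$, like the gain in \cite{CGHM}, is $(Md/L)^{O(d)}$, whereas Remark~\ref{rem:basic} only shows $\gamma+\Gamma\ge M^{d-1}$. The constant $C(h_0,\eps)$ is large, and we have not optimized it. Theorem~\ref{thm:lower} says nothing when $h^2d$ is below a multiple of $\ln d$. We also do not know the corresponding rate for underactuated systems.

\appendix

\section{Full Analysis}\label{app:full}

\subsection{Identification: proof of Lemma~\ref{lem:id}}\label{app:id}

\paragraph{A crude bound.}
The safeguards ensure at all times that $\|F\|+1\le Q$ and that the singular values of $H$ lie in $[1/Q,Q]$. Also $\xi\le Q^7X_t$ and $\|p_t\|\le QX_t$. Hence every step satisfies
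\begin{equation}\label{eq:crude}
X_{t+1}\le(1+Q+Q^8)X_t+W\le Q^9\max\{X_t,W\}.
\end{equation}
Let $t_W$ be the first time with $\mu^2X_t\ge W$, or $\infty$ if there is none. Then $X_t\le Q^{15}W$ for all $t\le t_W$.

\paragraph{One round.}
Consider a round that starts at or after $t_W$. Write $Y=H+N_1$ and $Z=FY+N_2$. If the $i$th probe starts at time $t$, then
\[
\xi N_1e_i=Fx_t+z_t,\qquad \xi N_2e_i=z_{t+1}.
\]
We have $\|x_t\|\le\mu\xi/\lambda'$ and $X_t\le\xi/\lambda'$, and $\|z_j\|\le(h+\mu)X_j$ for $j\ge t_W$. The definition of $Q$ gives $h+\mu Q\le r/\sqrt d$. Using also $X_{t+1}^2=X_t^2+\xi^2\|Ye_i\|^2$ and summing over columns, we obtain
\begin{equation}\label{eq:noise}
\|N_1\|_\Fr\le r/\lambda',\qquad \|N_2\|_\Fr\le r\sqrt{\lambda^{-2}+\|Y\|^2}.
\end{equation}
Suppose $Y$ is invertible, and let $H^+,F^+$ be the matrices after the update and before the safeguards. Then $H^+=HY^{-1}$ and $F^+=F-H^+U$, so
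\[
H^+-I=-N_1Y^{-1},\qquad F-U=-N_2Y^{-1},\qquad F^+-(F-U)=(I-H^+)ZY^{-1}.
\]
Consequently, if $\|Y-I\|\le\alpha$ and $\|Z\|\le\zeta\lambda'/\lambda$, then
\begin{equation}\label{eq:upd}
\|H^+-I\|_\Fr\le\frac{\beta\lambda}{\lambda'},\qquad \|F-U\|_\Fr\le\frac\nu{1-\alpha},\qquad \|F^+-(F-U)\|_\Fr\le\frac{\beta\zeta}{1-\alpha},
\end{equation}
and the new pair is good by \eqref{eq:adm}. The safeguards do not interfere. Indeed, $\|H^+-I\|\le\beta\le1/4$ puts the singular values of $J=B^{-1}H^+$ in $[\frac1{2M},\frac2L]$, and $\|F^+\|_\Fr\le R$ gives $\|K\|=\|B^{-1}(F^+-A)\|\le(M+R)/L$. We deduce four facts.
\begin{enumerate}
\item[(i)] A round that passes produces a good pair, by \eqref{eq:upd}.
\item[(ii)] A round that starts with a good pair passes. Indeed, \eqref{eq:noise} and \eqref{eq:adm} give $\|Y-I\|\le\beta+r/\lambda\le\alpha$ and $\|Z\|\le(1+\alpha)R+\nu\le\zeta$.
\item[(iii)] Every fast round ends with $\|H-I\|\le\beta$. Here $\|N_1\|\le\mu\beta\le1/(2Q)$, so $\|Y^{-1}\|\le2Q$ and $\|H^+-I\|\le2Q\mu\beta\le\beta$.
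\item[(iv)] A fast round that starts with $\|H-I\|\le\beta$ produces a good pair. Here $\|Y-I\|\le\alpha$ and $\|Z\|\le2Q+\nu\le\zeta/\mu$, so \eqref{eq:upd} applies.
\end{enumerate}

\paragraph{Conclusion.}
Number the rounds that start at or after $t_W$. Let $t_0$ be the start of the fifth, or $\infty$ if there is no fifth. One of the first four passes. For if the first three fail, then the second and third are fast, and the fourth passes by (iii), (iv) and (ii). By (i) and (ii), all rounds after a passing one are slow and have a good pair. This proves (b).

From any time $t\ge t_W$ until the next end of a probe, $X$ grows by a factor of at most $\Lambda^2Q^{27}$, by the waiting rule and \eqref{eq:crude}. The same bound holds if no further probe ends. The time from $t_W$ to $t_0$ is covered by at most $5d$ such stretches, which proves (a). \qed

\medskip
We record a consequence of the waiting rule:
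\begin{equation}\label{eq:space}
X_{t'}\ge\Lambda X_t\qquad\text{whenever probes start at times }t'>t\ge t_0 .
\end{equation}

\subsection{Removing the disturbance: proof of Lemma~\ref{lem:tau}}\label{app:tau}

Suppose the first alternative fails. Then $t_0<T$, and there is a first time $t_f\in[t_0,T]$ with $X_{t_f}\ge\|f\|_2/\delta$. Let $\tau$ be the last calm time in $[t_0,t_f]$, or $t_0$ if there is none.

(a) If $\tau=t_0$, use Lemma~\ref{lem:id}. Otherwise $\tau$ is calm, so $X_\tau\le X_{\tau-1}/(1-\mu)\le2\|f\|_2/\delta$.

(b) For $t\ge t_f$ this is immediate. Let $\tau\le t<t_f$. No time $j\in(\tau,t]$ is calm, so $\|f_j\|\le\mu^2X_j\le\mu\|x_j\|$ for these $j$. Also $\|f_\tau\|\le\mu^2X_t$. Hence $\|f_{\tau:t}\|\le2\mu X_t\le\delta X_t$.

(c) Let the wait before this probe begin at time $t'\ge t_0$. Since the probe is not calm, $X_t\ge\Lambda^2X_{t'}$. If $\tau\le t'$ we are done. Otherwise $\tau>t_0$, so $\tau$ is a calm time in $(t',t)$ at which the wait did not end. Thus $X_\tau<\Lambda X_{t'}$, and the claim follows. \qed

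\subsection{Scalar inequalities}\label{app:scalar}

\begin{lemma}\label{lem:scalar}
The constants in the table of Section~\ref{sec:main} have the following properties.
\begin{enumerate}
\item[(a)] $k\le b\le1$, $\ b(1+c)\le4$, $\ 0\le\vartheta\le1$ and $k/2\le\omega\le1$.
\item[(b)] For $a\ge0$ and $1\le D\le1+c$,
\[
\vartheta\ln D+\frac{\varphi(a)}{bD}\ge\ln\max\{1,a^2\}+\omega\min\{1,a^2\}.
\]
\item[(c)] For $m\ge0$,
\[
\vartheta d\ln\Big(1+\frac{cm}d\Big)+\frac{R^2}{bc}+\frac{k^2m}b\le2\kappa(k)R^2+\omega m .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the first row, $b=G^2(1-2\ln G)\le1$ and $b(1+c)=G^2\le e$. The other claims can be read from the table.

(b) Let $a_0=\sqrt{bD}\le2$. The convex function $\varphi$ lies above its tangent at $a_0$, so for $a>0$,
\[
\varphi(a)/a_0^2\ge2a/a_0-1\ge1+\ln(a^2/a_0^2).
\]
The left side of (b) is therefore at least $\ln a^2+1-\ln b-(1-\vartheta)\ln D\ge\ln a^2+\omega$. This settles $a\ge1$. On $[0,1]$ both sides are affine in $a^2$, and the inequality holds at both endpoints.

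(c) In the first row, $\vartheta=0$ and $k^2/b=\omega$. Since $G-k=2G\ln G$, we also have $1/(bc)=1/(G(G-k))=2\kappa(k)$. So equality holds.

In the other rows $h\ge1/2$, so $k\le(1+8\delta)h$ and $d':=R^2/k^2\ge d$. The left side of (c) is nondecreasing in $d$. Replace $d$ by $d'$, divide by $d'$, and put $v=m/d'$. In the second row the claim becomes
\[
\vartheta\big(\ln(1+v)-v/2\big)+1/2\le\ln(4k^2).
\]
The left side is largest at $v=1$, where equality holds. In the third row the claim becomes
\[
\ln(1+v)+k^2-(1-k^2)v\le-\ln(1-k^2).
\]
The left side is largest at $v=k^2/(1-k^2)$, where equality holds again.
\end{proof}

\subsection{The remaining growth: proof of Lemma~\ref{lem:growth}}\label{app:growth}

Consider the first block start at or after $\tau$, and call the learner reset there the \emph{tracked} learner. Let $\tau_1$ be the time of that reset, and let $\tau_2$ be the time of its next reset, $N$ blocks later. If either time exceeds $T$ or does not exist, replace it by $T$. Put
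\[
\cG=\ln\frac{X_{\tau_2}}{X_\tau},\qquad g_t=\frac12\ln\frac{P_{t+1}}{P_t}\ge0 .
\]
Let $\cP$ be the set of steps in $[\tau,\tau_2)$ that belong to probes, and let $\cE$ be the set of waiting steps in $[\tau_1,\tau_2)$. We use throughout that $r\ge r_0$ is large in terms of $\delta$. By \eqref{eq:P},
\begin{equation}\label{eq:G}
\cG\le\ln\frac1\delta+\sum_{t=\tau}^{\tau_2-1}g_t\le\delta r^2+\sum_{t=\tau}^{\tau_2-1}g_t .
\end{equation}

\paragraph{Step 1: steps outside $\cE$.}
The pair is good, and a calm probe has $\xi=r^3X_t$. So every step other than the first step of a non-calm probe has $X_{t+1}\le3r^3X_t$, and hence $g_t\le4\ln r$. The exceptional steps have $g_t\le10\ln Q$ by \eqref{eq:crude}.

By \eqref{eq:space}, $|\cP|\le3+2\cG/\ln\Lambda$. By \eqref{eq:space} and Lemma~\ref{lem:tau}(c), at most $\cG/\ln\Lambda$ non-calm probes start in $[\tau,\tau_2)$. Therefore
\begin{equation}\label{eq:probes}
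\sum_{t\in\cP}(g_t+1)\le15\ln r+\frac{20\ln Q}{\ln\Lambda}\,\cG\le\delta r^2+\delta\cG .
\end{equation}
If $\tau_1>\tau$, then no block starts in $[\tau,\tau_1)$, so $X_{\tau_1-1}\le e^{\delta r^2}X_\tau$. The sum of $g_t$ over the waiting steps in $[\tau,\tau_1)$ is thus at most
\begin{equation}\label{eq:early}
\delta r^2+\ln(1/\delta)+4\ln r\le2\delta r^2 .
\end{equation}
Steps 2--4 bound the sum over $\cE$. For them we may assume $\tau_1<\tau_2$.

\paragraph{Step 2: a regression problem.}
By \eqref{eq:crude}, $\ln(X_{\tau_2}/X_{\tau_1})\le N(\delta r^2+9\ln Q)<d\ln\Lambda$. A complete slow round multiplies $X$ by at least $\Lambda^d$. So at most one round ends in $(\tau_1,\tau_2)$.

Define a comparator $F^\circ$ as follows. It starts as the value of $F$ at time $\tau_1$. If a round ends in $(\tau_1,\tau_2)$, it is replaced there by $F^\circ-U$. By \eqref{eq:upd}, \eqref{eq:adm} and \eqref{eq:beta}, we have $\|F^\circ\|_\Fr\le R$ and $\|F^\circ-F\|\le\delta$ throughout $[\tau_1,\tau_2)$. For $t\in\cE$,
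\[
y_t=F^\circ x_t+n_t,\qquad n_t:=w_t+f_t+(I-H)p_t+(F-F^\circ)x_t .
\]
Each of the last two terms has norm at most $\delta\|x_t\|$. Put $\bar h=h+3\delta$. Assumption~\ref{as:w} and Lemma~\ref{lem:tau}(b) give
\begin{equation}\label{eq:n}
\sum_{j\in\cE,\ j\le t}\|n_j\|^2\le\bar h^2X_t^2\qquad(\tau_1\le t<\tau_2).
\end{equation}
The weights $1/P_t$ are nonincreasing, so summation by parts yields
\begin{equation}\label{eq:abel}
\sum_{t\in\cE}\frac{\|n_t\|^2}{P_t}\le\bar h^2m,\qquad m:=\frac{X_{\tau_1}^2}{P_{\tau_1}}+\sum_{\tau_1<t<\tau_2}\frac{\|x_t\|^2}{P_t}.
\end{equation}
Let $a_t=\|x_{t+1}\|/\sqrt{P_t}$ and $q_t=\min\{1,a_t^2\}$. Since $\|x_{t+1}\|^2/P_{t+1}\le q_t$,
\begin{equation}\label{eq:m}
m\le\delta^{-2}+|\cP|+\sum_{t\in\cE}q_t .
\end{equation}

\paragraph{Step 3: the loss of the tracked learner.}
We drop its index and write $\Phi=\|(E-F^\circ)V^{1/2}\|_\Fr^2$. At time $\tau_1$ we have $\Phi\le R^2$. Subtracting $U$ from both $E$ and $F^\circ$ leaves $\Phi$ unchanged. Projections do not increase $\Phi$, because $\|F^\circ\|_\Fr\le R$.

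Consider $t\in\cE$. Put $\theta=c/P_t$ and $V'=V+\theta x_tx_t^\top$. We have $(E-F^\circ)x_t=n_t-\tilde y$ and $\theta x_t^\top V'^{-1}x_t=1-1/D$. So before the projection, $\Phi$ changes by
\[
\theta\|n_t-\tilde y\|^2+2\theta\langle\tilde y,n_t-\tilde y\rangle+\theta(1-1/D)\|\tilde y\|^2=\theta\big(\|n_t\|^2-\|\tilde y\|^2/D\big).
\]
Summing and using \eqref{eq:abel} gives $\sum_{\cE}\|\tilde y\|^2/(P_tD)\le R^2/c+\bar h^2m$.

Next, $D=\det V'/\det V$, and the final $V$ has trace at most $d+cm$. Hence $\sum_\cE\ln D\le d\ln(1+cm/d)$. Now use $\varphi(a)\le a^2$, Lemma~\ref{lem:scalar}(c), and $(k^2-\bar h^2)/b\ge2\delta^2$. The losses $\ell_t^\circ$ of the tracked learner then satisfy
\begin{equation}\label{eq:learner}
\sum_{t\in\cE}\ell_t^\circ\le\vartheta d\ln\Big(1+\frac{cm}d\Big)+\frac{R^2}{bc}+\frac{\bar h^2m}b\le2\kappa(k)R^2+(\omega-2\delta^2)m .
\end{equation}

\paragraph{Step 4: from losses to growth.}
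Let $t\in\cE$. By \eqref{eq:P} and \eqref{eq:n}, every learner has $\|\tilde y_j\|\le(2R+1/\delta)\sqrt{P_t}\le3r\sqrt{P_t}$. Also $\varphi(a)\le4a$, $b\ge4\delta$ and $1\le D_j\le1+c\le1/\delta$. Hence $0\le\ell_j\le4r/\delta$, that is, $0\le\eta\ell_j\le\delta^2$.

Let $\bar\ell_t=\sum_j\pi_j\ell_j$, with the weights that were used to form $p_t$. Since $e^{-v}\le1-(1-\delta^2)v$ on $[0,\delta^2]$, we have $\ln\sum_j\pi_je^{-\eta\ell_j}\le-(1-\delta^2)\eta\bar\ell_t$. Over any initial part of a block, the left sides add up to at least $-\ln N-\eta\sum\ell_t^\circ$. At most $N$ blocks are involved, so
\begin{equation}\label{eq:hedge}
(1-\delta^2)\sum_{t\in\cE}\bar\ell_t\le\sum_{t\in\cE}\ell_t^\circ+\frac{N\ln N}\eta .
\end{equation}

Define $\bar D\in[1,1+c]$ by $1/\bar D=\sum_j\pi_j/D_j$. Then $\ln\bar D\le\sum_j\pi_j\ln D_j$. Moreover, $x_{t+1}=y_t-p_t$ is the convex combination of the $\tilde y_j$ with weights $\bar D\pi_j/D_j$. Convexity of $\varphi(\|\cdot\|)$ and Lemma~\ref{lem:scalar}(b) give
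\[
\bar\ell_t\ge\vartheta\ln\bar D+\frac{\varphi(a_t)}{b\bar D}\ge\ln\max\{1,a_t^2\}+\omega q_t\ge2g_t+(\omega-\delta^2)q_t .
\]
The last inequality holds because $P_{t+1}/P_t=\max\{a_t^2,1+\delta^2a_t^2\}\le\max\{1,a_t^2\}(1+\delta^2q_t)$.

Combine this with \eqref{eq:m}, \eqref{eq:learner} and \eqref{eq:hedge}. Since $(1-\delta^2)(\omega-\delta^2)\ge\omega-2\delta^2\ge0$, the terms in $q_t$ drop out, leaving
\[
2(1-\delta^2)\sum_{t\in\cE}g_t\le2\kappa(k)R^2+|\cP|+\delta^{-2}+\frac{4rN\ln N}{\delta^3}.
\]
The last two terms total at most $\delta r^2$, and so
\begin{equation}\label{eq:E}
\sum_{t\in\cE}g_t\le\frac{\kappa(k)R^2}{1-\delta^2}+|\cP|+\delta r^2 .
\end{equation}

\paragraph{Step 5: conclusion.}
Inserting \eqref{eq:probes}, \eqref{eq:early} and \eqref{eq:E} into \eqref{eq:G} gives
\[
(1-\delta)\cG\le\frac{\kappa(k)R^2}{1-\delta^2}+5\delta r^2 .
\]
By \eqref{eq:delta}, $\cG\le(1+\eps)\kappa(h)r^2/(1+\delta)<r^2/\delta$. If $\tau_2<T$, then $N$ complete blocks lie between $\tau_1$ and $\tau_2$, which forces $\cG\ge N\delta r^2\ge r^2/\delta$. Hence $\tau_2=T$, and the lemma follows. \qed

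\subsection{Small misspecification: proof of Theorem~\ref{thm:small}}\label{app:small}

Take
\begin{equation}\label{eq:parsmall}
r=0.09s^2,\quad\lambda=s,\quad\alpha=0.21,\quad\zeta=0.45,\quad R=s/4,\quad\Lambda=100 .
\end{equation}
Then $r-h\sqrt d\ge s^2/150$, $\beta\le0.114s$ and $\nu\le0.142s$. The three conditions in \eqref{eq:adm} follow from $0.204\le0.21$, $0.194s\le0.1975s$ and $0.445\le0.45$. Lemma~\ref{lem:id} therefore applies, with $\Gamma_0=(2Md/(Ls))^{O(d)}$. We may assume $t_0<T$. Note that $R+h\le s/3$.

We first show that every probe starting at a time $t\ge t_0$ is calm. Suppose one is not. Let $\bar X$ be the reference value of the preceding wait, and let $t'\le t$ be the first time with $X_{t'}\ge\Lambda\bar X$. No $j\in[t',t]$ is calm, so $\|f_{j-1}\|\le\mu^2X_j\le\mu\|x_j\|$ for these $j$. They also satisfy $x_j=Fx_{j-1}+z_{j-1}$. Thus
\[
X_t\le X_{t'-1}+\|x_{t':t}\|\le\Lambda\bar X+(R+h+\mu)X_t .
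\]
This gives $X_t\le2\Lambda\bar X<\Lambda^2\bar X$, so the wait would not have ended at $t$.

Hence a probe starting at $j\ge t_0$ adds a vector of norm at most $(1+\beta)sX_j\le1.114sX_j$ to the next state. Put $S=X_{t_0}+\|f\|_2$. For $t_0\le t\le T$, the triangle inequality gives
\[
(1-s/3)X_t\le S+1.114s\sum_jX_j ,
\]
where $j$ ranges over the probe starts in $[t_0,t)$.

Let $j^*$ be the last probe start in $[t_0,T)$, if there is one. By \eqref{eq:space}, the earlier probe starts satisfy $\sum X_j\le X_{j^*}/99$. Taking $t=j^*$ gives $X_{j^*}\le S/0.65$. Taking $t=T$ then gives $(1-s/3)X_T\le(1+1.74s)S$, which also holds if there is no probe. Therefore
\[
X_T\le(1+s/2)(1+1.74s)S\le(1+4s)\big(\|f\|_2+\Gamma_0W\big).
\]
\qed

\section{Lower Bound}\label{app:lower}

Apart from the notation of Section~\ref{sec:prelim}, symbols in this appendix are local to it. Constants in $O(\cdot)$ depend only on $h_0$. Let $\delta>0$ be small in terms of $h_0$ and $\eps$, and put $k=(1-\sqrt\delta)h$. We choose $c_0$ last. The hypothesis of Theorem~\ref{thm:lower} gives $h^2d\ge1/c_0$, so $h^2d$ may be assumed large in terms of $\delta$. An event is \emph{rare} if its probability is at most $e^{-c_1h^2d}$, for some $c_1>0$ depending only on $\delta$ and $h_0$.

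\subsection{Concentration}

We use three standard facts.
\begin{enumerate}
\item[(F1)] If $v$ is uniform on the unit sphere of a subspace of dimension at least $m$, then $\mathbb E e^{\langle y,v\rangle}\le e^{\|y\|^2/(2m)}$ for every $y$. Hence $\Pr(|\langle y,v\rangle|>\theta\|y\|)\le2e^{-\theta^2m/2}$.
\item[(F2)] Let $n<d$ and $\delta\le1/2$. The projection of a fixed unit vector onto a uniformly random $n$-dimensional subspace of $\R^d$ has squared length distributed as $\mathrm{Beta}(\frac n2,\frac{d-n}2)$. This exceeds $(1+\delta)n/d$ with probability at most $e^{-\delta^2n/6}$ \cite[Lemma 2.2]{DG}.
\item[(F3)] For all integers $q\ge p\ge1$ there are unit vectors $\phi_1,\dots,\phi_q\in\R^p$ with $\sum_l\phi_l\phi_l^\top=(q/p)I$. See, for example, \cite{GKK}.
\end{enumerate}
Call random unit vectors $v_1,\dots,v_{n+1}$ \emph{$m$-spread} if each $v_i$, given its predecessors, is uniform on the unit sphere of a subspace of dimension at least $m$.

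\begin{lemma}\label{lem:mart}
Let $v_1,\dots,v_{n+1}$ be $m$-spread. For $i\le j\le n$ let $\alpha_j$ be a function of $v_1,\dots,v_j$, and let $b\ge0$ be a function of $v_1,\dots,v_i$. Then
\[
\Pr\Big(\sum_{j=i}^n\alpha_j^2\le b^2\ \text{ and }\ \Big\|\sum_{j=i}^n\alpha_jv_{j+1}\Big\|^2>(1+\delta)b^2\Big)\le e^{-\delta^2m/16}.
\]
\end{lemma}

\begin{proof}
Condition on $v_1,\dots,v_i$. The case $b=0$ is trivial, so rescale to $b=1$. Let $S_j=\sum_{i\le l<j}\alpha_lv_{l+1}$. At the first $j$ with $\sum_{l\le j}\alpha_l^2>1$ or $\|S_j\|^2>1+\delta$, replace $\alpha_j$ and all later coefficients by zero. The stopped sum satisfies
\[
\|S_{n+1}\|^2=\sum_j\alpha_j^2+\Xi,\qquad \Xi:=\sum_j2\alpha_j\langle S_j,v_{j+1}\rangle ,
\]
so the event in the lemma implies $\Xi>\delta$. By (F1), the conditional mean of $\exp(2\theta\alpha_j\langle S_j,v_{j+1}\rangle-4\theta^2\alpha_j^2/m)$ given $v_1,\dots,v_j$ is at most $1$. Hence $\mathbb Ee^{\theta\Xi}\le e^{4\theta^2/m}$. Apply Markov's inequality with $\theta=\delta m/8$.
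\end{proof}

\subsection{The hard instance}

\begin{lemma}\label{lem:hard}
There are $n=O(d)$, random unit vectors $v_1,\dots,v_{n+1}\in\R^d$, and, for $i\le n$, vectors $g_i$ and numbers $\rho_i>0$ determined by $v_1,\dots,v_i$, with the following properties. Put $A_i=\sum_{j\le i}v_{j+1}g_j^\top$ and $A=A_n$.
\begin{enumerate}
\item[(a)] Always $\|A\|\le2/\sqrt{1-h^2}$ and $\sum_i\ln\rho_i\ge(1-O(\delta))\psi(k)d$.
\item[(b)] For each fixed $x$, the event $\|Ax\|>(1-2\delta)h\|x\|$ is rare.
\item[(c)] Let $x=y+av_i$, where $y$ and $a\ge0$ are functions of $v_1,\dots,v_{i-1}$. The event $\|x\|<a/2$ is rare. For $i\le n$, so is the event $\|(A_{i-1}-A)x+\rho_iav_{i+1}\|>h\|x\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both constructions below the vectors are $m$-spread, with $m/d$ bounded below in terms of $\delta$. In the setting of (c), fact (F1) then shows that outside a rare event
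\begin{equation}\label{eq:orth}
|\langle y,v_i\rangle|\le\delta k\|y\|,\qquad\text{and hence}\qquad\|x\|^2\ge(1-\delta)(a^2+\|y\|^2).
\end{equation}
This gives the first claim of (c). Next, note that
\[
Ax=\sum_j\langle g_j,x\rangle v_{j+1},\qquad
(A_{i-1}-A)x+\rho_iav_{i+1}=(\rho_ia-\langle g_i,x\rangle)v_{i+1}-\sum_{j>i}\langle g_j,x\rangle v_{j+1}.
\]
For small $\delta$ we have $(1+O(\delta))k\le(1-2\delta)h$. By Lemma~\ref{lem:mart}, it therefore suffices to prove (a) and to show that, outside rare events,
\begin{align}
\sum_j\langle g_j,x\rangle^2&\le k^2\|x\|^2&&\text{in the setting of (b)},\label{eq:c1}\\
(\rho_ia-\langle g_i,x\rangle)^2+\sum_{j>i}\langle g_j,x\rangle^2&\le(1+O(\delta))k^2\|x\|^2&&\text{in the setting of (c)}.\label{eq:c2}
\end{align}

\emph{Case 1: $k\le h_2$.} Let $G=G(k)$ if $k\le h_1$, and $G=2k$ otherwise. Put $\sigma=G-k$. Then $k\le\sigma\le2$ and $\psi(k)=(k/\sigma)^2\ln G$. Let $n=\lfloor(1-\delta)k^2d/\sigma^2\rfloor$. Let $v_1,\dots,v_{n+1}$ be a uniformly random orthonormal sequence, which is $\delta d$-spread. Set $g_i=\sigma v_i$ and $\rho_i=G$. Then $\|A\|=\sigma$, so (a) holds, and \eqref{eq:c1} follows from (F2).

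For \eqref{eq:c2}, condition on $v_1,\dots,v_i$. If $i<n$, the sum $\sum_{i<j\le n}\langle v_j,x\rangle^2$ is at most $\|y\|^2$ times a $\mathrm{Beta}(\frac{n-i}2,\frac{d-n}2)$ variable. This variable is stochastically dominated by the one in (F2). So $\sum_{j>i}\langle g_j,x\rangle^2\le k^2\|y\|^2$ outside a rare event. By \eqref{eq:orth},
\[
(\rho_ia-\langle g_i,x\rangle)^2=(ka-\sigma\langle v_i,y\rangle)^2\le k^2(a+2\delta\|y\|)^2 .
\]
Adding these two bounds and using \eqref{eq:orth} again gives \eqref{eq:c2}.

\emph{Case 2: $k>h_2$.} Put $\varrho=k^2/(1-k^2)>1$, so that $\psi(k)=\frac12\ln(1+\varrho)$. Let
\[
p=\lceil1/\delta\rceil,\qquad q=\lfloor\varrho p\rfloor,\qquad d_1=\lfloor d/p\rfloor,\qquad d_2=\lfloor(1-\delta)d_1\rfloor .
\]
Take $\phi_1,\dots,\phi_q$ from (F3), and identify $\R^p\otimes\R^{d_1}$ with a subspace of $\R^d$. Independently for each $l\le q$, draw a uniformly random orthonormal sequence $o_{l,1},\dots,o_{l,d_2}$ in $\R^{d_1}$. List the vectors $\phi_l\otimes o_{l,j}$ in lexicographic order of $(l,j)$ as $v_1,\dots,v_{n+1}$. This sequence is $\delta d_1$-spread, and
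\[
(1-O(\delta))\varrho d\le n\le\varrho d,\qquad \sum_{i=1}^{n+1}v_iv_i^\top\preceq\sum_l\phi_l\phi_l^\top\otimes I\preceq\varrho I .
\]
Set
\[
V_i=I+\sum_{j\le i}v_jv_j^\top,\qquad\rho_i^2=1+v_i^\top V_{i-1}^{-1}v_i,\qquad g_i=V_{i-1}^{-1}v_i/\rho_i .
\]
By the Sherman--Morrison formula, $g_ig_i^\top=V_{i-1}^{-1}-V_i^{-1}$. Also $V_n^{-1}\succeq(1+\varrho)^{-1}I=(1-k^2)I$. Thus $\sum_jg_jg_j^\top\preceq k^2I$. This proves \eqref{eq:c1}, and it gives $\|A\|\le k\sqrt\varrho\le1/\sqrt{1-h^2}$.

The eigenvalues of $V_n-I$ lie in $[0,\varrho]$ and sum to $n$. By concavity of the logarithm,
\[
\sum_i\ln\rho_i=\frac12\ln\det V_n\ge\frac n{2\varrho}\ln(1+\varrho),
\]
which completes (a). Finally, the left side of \eqref{eq:c2} equals
\[
\rho_i^2a^2-2a\,v_i^\top V_{i-1}^{-1}x+x^\top(V_{i-1}^{-1}-V_n^{-1})x=a^2+y^\top V_{i-1}^{-1}y-x^\top V_n^{-1}x .
\]
By \eqref{eq:orth} this is at most $\big(\frac1{1-\delta}-1+k^2\big)\|x\|^2$. Since $k^2>1/2$, \eqref{eq:c2} follows.
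\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a controller. Let $B=I$, and draw $A$ from Lemma~\ref{lem:hard}. We construct a trajectory of \eqref{eq:sys} in two phases, and show that with positive probability it satisfies Assumption~\ref{as:w} and ends in a large state.

\paragraph{Phase 1: concealment.}
Choose $f_t=\pm e_1$ with $\langle f_t,u_t\rangle\ge0$, and put $w_t=-Ax_t$. Then $x_{t+1}=u_t+f_t$ has norm at least $1$. Continue until the first time $T_0$ with $X_{T_0}\ge\Gamma$, and put $f_t=0$ for $t\ge T_0$. The states $x_1,\dots,x_{T_0}$ do not depend on $A$. For every $T\ge T_0$ we have $\|f\|_\infty=1$ and $\|f\|_2=\sqrt{T_0}\le X_{T_0}$, so
\begin{equation}\label{eq:rhs}
\gamma\|f\|_2+\Gamma\|f\|_\infty\le(\gamma+1)X_{T_0}.
\end{equation}

Call $t\in[1,T_0]$ \emph{bad} if $\|Ax_t\|>(1-2\delta)h\|x_t\|$, and let $\Sigma=\sum_{t\text{ bad}}\|x_t\|^2/X_t^2$. For $1<t<T_0$ we have $\|x_t\|^2/X_t^2\le\ln(X_t^2/X_{t-1}^2)$, and these logarithms sum to at most $2\ln\Gamma$. Lemma~\ref{lem:hard}(b) therefore gives $\mathbb E\Sigma\le(2+2\ln\Gamma)e^{-c_1h^2d}$.

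Recall that $\|A\|=O(1)$ and $h^{-2}\le d$. By Markov's inequality, $\|A\|^2\Sigma\le\delta^2h^2$ except with probability $O(\delta^{-2}d\ln\Gamma)e^{-c_1h^2d}$. On that event, splitting the times into bad and not bad gives
\begin{equation}\label{eq:hide}
\Big(\sum_{j\le t}\|Ax_j\|^2\Big)^{1/2}\le(1-2\delta)hX_t+\|A\|\sqrt\Sigma\,X_t\le(1-\delta)hX_t\qquad\text{for all }t\le T_0 .
\end{equation}

\paragraph{Phase 2: amplification.}
Let $a_1=\delta hX_{T_0}$ and $a_{i+1}=\rho_ia_i$. Put
\[
w_{T_0}=-Ax_{T_0}+a_1v_1,\qquad w_{T_0+i}=(A_{i-1}-A)x_{T_0+i}+a_{i+1}v_{i+1}\quad(1\le i\le n),
\]
and let $T=T_0+n+1$. By \eqref{eq:hide}, $\|w_{1:t}\|\le hX_t$ for all $t\le T_0$. The resulting states are
\[
x_{T_0+1}=u_{T_0}+a_1v_1,\qquad x_{T_0+i+1}=u_{T_0+i}+A_{i-1}x_{T_0+i}+a_{i+1}v_{i+1}.
\]
By induction, $x_{T_0+i}=y_i+a_iv_i$, where $y_i$ and $a_i$ are functions of $v_1,\dots,v_{i-1}$. By Lemma~\ref{lem:hard}(c), outside $n+1$ rare events we have $\|w_t\|\le h\|x_t\|$ for $T_0<t<T$, and $\|x_T\|\ge a_{n+1}/2$.

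\paragraph{Conclusion.}
The total failure probability is $O(\delta^{-2}d\ln\Gamma)e^{-c_1h^2d}$, which is below $1$ if $c_0$ is small enough. Fix an outcome without failure. Then $\|w_{1:t}\|\le hX_t$ for all $t<T$. Define $\Delta_t$ to equal $w_t$ on the constructed history for $t<T$, and zero in all other cases. This is a causal map that satisfies Assumption~\ref{as:w} on every state sequence.

From \eqref{eq:gains}, \eqref{eq:rhs} and Lemma~\ref{lem:hard}(a) we now get
\[
\gamma+1\ge\frac{\delta h}2\exp\big((1-O(\delta))\psi(k)d\big).
\]
The function $\kappa$ is continuous and positive on $[0,h_0]$. So for small $\delta$ the exponent is at least $(1-\eps/2)\psi(h)d$, uniformly in $h$. For small $c_0$ we also have
\[
\ln\frac4{\delta h}\le\ln\frac4\delta+\ln d\le\Big(\ln\frac4\delta+1\Big)c_0h^2d\le\frac\eps2\psi(h)d .
\]
Hence $\gamma+1\ge2e^{(1-\eps)\psi(h)d}$, which proves the theorem. \qed

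\begin{remark}\label{rem:basic}
Two simpler bounds hold already for $w=0$ and $B=I$. First, running Phase~1 forever with $A=0$ gives $\sqrt T\le\gamma\sqrt T+\Gamma$ for all $T$, so $\gamma\ge1$. Second, the construction of \cite{CH} gives $\gamma+\Gamma\ge M^{d-1}$. Let the only nonzero disturbance be a unit vector $f_0=v_1$. Extend it step by step to an orthonormal basis with $u_t\in\mathrm{span}(v_1,\dots,v_{t+1})$ and $\langle u_t,v_{t+1}\rangle\ge0$, and put $A=M\sum_{t<d}v_{t+1}v_t^\top$. Then $\langle x_t,v_t\rangle\ge M^{t-1}$ for $t\le d$. So for $M>1$, the coefficient of $\|f\|_\infty$ in Theorem~\ref{thm:small} must be exponential in $d$.
\end{remark}

\end{document}
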